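# Weakly Efficient Points and Helly's Theorem without Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider vector optimization problems with infinitely many constraints over a compact set in $\mathbb R^n$, for an ordering cone with interior points. Suppose that the data are $\alpha$-Hölder and that the associated finite minimax problems have at most $k$ local minimum values, for all right-hand sides. Then weak efficiency can be certified, to any accuracy and without a constraint qualification, by $k(2+\lfloor (n-1)/\alpha\rfloor)-1$ constraints. The case $k=1$ is the regularity underlying Kolmogorov's criterion. In this case $n$ constraints suffice if $\alpha>1-1/n$, and also if $n\le2$ and the data are merely continuous. For $n\ge3$ the bound is attained whenever $(n-1)/\alpha$ is not an integer.

**Zusammenfassung:** Wir betrachten Vektoroptimierungsaufgaben mit unendlich vielen Restriktionen auf einer kompakten Menge im $\mathbb R^n$. Sind die Daten $\alpha$-hölderstetig und haben die zugehörigen endlichen Minimaxaufgaben stets höchstens $k$ lokale Minimalwerte, so lässt sich schwache Effizienz mit $k(2+\lfloor (n-1)/\alpha\rfloor)-1$ Restriktionen beliebig genau nachweisen. Für $n\ge3$ ist diese Schranke scharf, sofern $(n-1)/\alpha$ nicht ganzzahlig ist.

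## 1. Introduction

G. Heinecke and W. Oettli [11], extending work of B. Brosowski [4], described weakly efficient points in two ways. For non-convex problems which are regular, a criterion of Kolmogorov type shows that the inactive constraints may be discarded. For convex problems in $\mathbb R^n$, Helly's theorem shows that all but $n$ constraints may be discarded. We ask whether the second reduction needs convexity at all. It turns out that regularity is enough, if it is required for all right-hand sides and if the data are Hölder continuous with exponent $\alpha>1-1/n$. Under these assumptions, the absence of non-global local minima implies Helly's theorem.

Reduction theorems are known for convex and quasiconvex functions [15], [3], [5]. Beyond this there are topological versions of Helly's theorem. The Helly number is at most $k(n+1)$ if all intersections consist of at most $k$ convex pieces [1], or of pieces from a good cover [12]. It is bounded if the Betti numbers of the intersections are bounded in the dimensions below $n/2$ [8]. These theorems do not apply here, since a level set of a regular family can be any compact set. In fact our result is not topological: for $n\ge3$ it fails for every exponent $\alpha<1-1/n$.

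Section 3 bounds the Helly number by $k(2+\lfloor(n-1)/\alpha\rfloor)$, where $k$ bounds the number of local minimum values. Section 4 shows that continuity suffices for regular families in the plane. Section 5 derives non-convex counterparts of the reductions in [11], one with and one without a constraint qualification. The last section shows that for $n\ge3$ our bound is exact whenever $(n-1)/\alpha$ is not an integer. For this purpose we construct dimension-raising open mappings with nearly optimal Hölder exponent.

## 2. Preliminaries

The following assumptions and notation are used throughout:

- $C\subset\mathbb R^n$ is nonempty and compact, and $|\cdot|$ is the Euclidean norm;
- for $U\subset C$, openness, the closure $\operatorname{cl}U$ and the boundary $\partial U$ are relative to $C$;
- $0<\alpha\le1$ and $N:=1+\lfloor (n-1)/\alpha\rfloor$.

Note that $N=n$ iff $\alpha>1-1/n$. In particular $N=n$ in the Lipschitz case.

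Let $(h_a)_{a\in A}$ be a family of continuous real functions on $C$. For a finite nonempty $I\subset A$ and $b\in\mathbb R^I$ we set
$$g_b(x):=\max_{i\in I}\,(h_i(x)-b_i),\qquad \nu(b):=\min_C g_b,\qquad X(b):=\{x\in C\mid g_b(x)=\nu(b)\}.$$
The function $\nu$ is continuous, and $X$ has a closed graph. An index $i$ is *active* at $x$ iff $h_i(x)-b_i=g_b(x)$.

The family will be called *$k$-modal* iff, for all $I$ and $b$, the function $g_b$ takes at most $k$ different values at its local minimum points. A $1$-modal family will be called *regular*. The next lemma shows that this is the requirement of strong regularity in [11], imposed on all finite subsystems and all right-hand sides. For a single function compare [18].

**Lemma 1.** The family is regular if and only if, for all $I$ and $b$, the set $\{x\in C\mid h_i(x)<b_i\ \forall i\in I\}$ is either empty or dense in $\{x\in C\mid h_i(x)\le b_i\ \forall i\in I\}$.

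*Proof.* The first set is nonempty iff $\nu(b)<0$. A point of the second set lies outside the closure of the first iff it is a local minimum point of $g_b$ with value $0$. Any local minimum value can be shifted to $0$ by adding a constant to all $b_i$. q.e.d.

Continuous convex or semistrictly quasiconvex functions on a convex set form a regular family. Regularity is preserved under composition with a continuous open surjection. It therefore holds for problems which become convex after a homeomorphic change of variables, cf. [6]. If $C$ is a union of $k$ compact sets on each of which the family is regular, then the family is $k$-modal. Finally, on a convex set $C$ the distance to any nonempty compact subset is regular, so regularity places no restriction on the topology of a single level set.

## 3. A theorem of Helly type

In this section we assume:

- the family $(h_a)_{a\in A}$ is $k$-modal;
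- each $h_a$ is $\alpha$-Hölder, with a constant which may depend on $a$.

In the two lemmas $I$ is a fixed finite set. Lemma 2 does not use the Hölder condition.

**Lemma 2.** Every nonempty open set $O\subset\mathbb R^I$ contains an open ball $O'$ with the following property. If $U\subset C$ is open, $b\in O'$, and $X(b)$ meets $U$ but not $\partial U$, then $X(b')$ meets $U$ for all $b'$ near $b$.

*Proof.* Call a nonempty open set $U$ a *well* for $b$ iff its *level* $r_U(b):=\min_{\operatorname{cl}U}g_b$ is not attained on $\partial U$. A well for $b$ is a well for all nearby $b'$, and $r_U$ is continuous. The level of a well is a local minimum value. Hence for each $b$ the wells have at most $k$ different levels.

Choose a point of $O$ for which the number of levels is maximal. Let $U_1=C,U_2,\dots,U_l$ be wells representing these levels. On a small ball $O'$ around this point they remain wells with distinct levels. By maximality no other levels occur for $b\in O'$.

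Now let $U$ and $b$ be as in the statement. Then $U$ is a well for $b$ with level $\nu(b)=r_{U_1}(b)$. For $b'$ near $b$ it is still a well, so $r_U(b')$ is one of the numbers $r_{U_i}(b')$. By continuity it equals $r_{U_1}(b')=\nu(b')$. q.e.d.

The exponent $(n-1)/\alpha$ enters through the images of boundaries. The same device is used in [9] for Hölder mappings into Carnot groups, and it underlies the dimension introduced in [2].

**Lemma 3.** Every nonempty open set $O\subset\mathbb R^I$ contains a point $b$ such that at some $x\in X(b)$ at most $N+1$ indices are active.

*Proof.* Suppose that at least $N+2$ indices are active whenever $b\in O$ and $x\in X(b)$. Take $O'$ from lemma 2. Let $U$ be the intersection of $C$ with an open cube, and set
$$W_U:=\{b\in O'\mid X(b)\cap\operatorname{cl}U\ne\emptyset\},\qquad Q_U:=\{b\in O'\mid X(b)\cap\partial U\ne\emptyset\}.$$
The set $W_U$ is closed in $O'$. By lemma 2 its boundary in $O'$ is contained in $Q_U$.

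If $b\in Q_U$, there are $x\in\partial U$ and distinct indices $i_0,\dots,i_{N+1}$ with
$$b_{i_j}-b_{i_0}=h_{i_j}(x)-h_{i_0}(x)\qquad(j=1,\dots,N+1).$$
Since $\partial U$ lies on the surface of a cube, the right-hand sides range over a subset of $\mathbb R^{N+1}$ of Hausdorff dimension at most $(n-1)/\alpha<N$. There are finitely many choices of indices, and so
$$\dim_H Q_U<N+|I|-(N+1)=|I|-1.\tag{1}$$

Suppose that $W_U$ has interior points and $W_U\neq O'$. Then we can find a ball in $W_U$ and a translate of it in $O'\setminus W_U$. Every segment joining corresponding points of these balls meets $Q_U$. The projection of $Q_U$ along these segments thus contains an open subset of a hyperplane, contrary to (1). So $W_U$ either has empty interior or equals $O'$.

Cover $C$ by finitely many such sets $U$ of diameter less than $\varepsilon$. The sets $W_U$ cover $O'$, so one of them has interior points and equals $O'$. Letting $\varepsilon\to0$, we obtain by compactness a point $x$ which belongs to $X(b)$ for all $b\in O'$. At least two indices are always active at $x$. Hence $O'$ is covered by the finitely many hyperplanes $b_i-b_j=h_i(x)-h_j(x)$, $i\ne j$, which is impossible. q.e.d.

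**Theorem 1.** If the system
$$x\in C,\qquad h_a(x)\le b_a\quad\forall a\in A\tag{2}$$
is inconsistent, then it has an inconsistent subsystem of at most $k(N+1)$ inequalities. In particular $k(n+1)$ inequalities suffice if $\alpha>1-1/n$.

*Proof.* By compactness there is a finite inconsistent subsystem. Take a minimal one, with index set $I$ and right-hand side $b^0\in\mathbb R^I$. Then $\nu(b^0)>0$. Starting from $J_0:=\emptyset$, we construct vectors $b^l\ge b^0$, sets $J_l\subset I$ and points $x^l$ such that:

- $\nu(b^l)>0$ and $|J_l|\le l(N+1)$;
- $x^1,\dots,x^l$ are local minimum points of $g_{b^l}$ with distinct values;
- all indices active at these points belong to $J_l$.

Suppose that this has been done for $l$, and that $J_l\ne I$. Consider the set
$$O:=\{b\mid b_i=b^l_i\ \ (i\in J_l),\quad b_i>b_i^l\ \ (i\notin J_l),\quad 0<\nu(b)<\nu(b^l)\}.$$
It is open with respect to the coordinates outside $J_l$. If these coordinates are increased sufficiently, then $\nu(b)\le0$, since the subsystem $J_l$ is consistent. By continuity of $\nu$, the set $O$ is nonempty.

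We apply lemma 3 to the functions $h_i$ $(i\notin J_l)$, together with
$$h_*:=\max_{i\in J_l}(h_i-b_i^l)$$
if $J_l\neq\emptyset$. This family is again $k$-modal and $\alpha$-Hölder. Adding a constant to all right-hand sides changes neither minimum points nor active indices, so the right-hand side of $h_*$ may be normalized to $0$. We obtain $b^{l+1}\in O$ and $x^{l+1}\in X(b^{l+1})$ with at most $N+1$ active indices outside $J_l$. Adding these to $J_l$ gives $J_{l+1}$.

Near each of $x^1,\dots,x^l$ we have $g_{b^{l+1}}=h_*=g_{b^l}$. These points therefore remain local minimum points, with the same values and active indices. Their values are at least $\nu(b^l)$, while the value at $x^{l+1}$ is smaller. This completes the step.

Since the family is $k$-modal, the construction must stop at some $l\le k$. Then $J_l=I$, and $|I|\le k(N+1)$. q.e.d.

## 4. The planar case

Here we drop the Hölder condition and assume:

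- $n\le2$;
- $(h_a)_{a\in A}$ is a regular family of continuous functions.

The dyadic solenoid is a compact connected subset of $\mathbb R^3$. We use Fort's theorem [7]: *the dyadic solenoid is not a continuous image of any compact connected subset of the plane.* The connectedness argument below follows Whyburn's argument for open mappings [16].

**Theorem 2.** If (2) is inconsistent, then it has an inconsistent subsystem of at most $n+1$ inequalities.

*Proof.* For $n=1$ the sets $\partial U$ in lemma 3 are finite. Hence (1) holds with $N=1$ for continuous functions, and the proof of theorem 1 applies.

Let $n=2$, and suppose that there is a minimal inconsistent subsystem with $|I|\ge4$. We may take its right-hand side to be $0$. Set $\delta:=\nu(0)/2>0$ and $O:=\{b\mid |b_i|<\delta\ \forall i\in I\}$. Then $\nu>\delta$ on $O$.

For $b\in O$ and $x\in X(b)$ all indices are active. Indeed, if $i$ were inactive, then $x$ would be a local minimum point of $\max_{j\ne i}(h_j-b_j)$ with value greater than $\delta$. By minimality of $I$ this function also takes a value less than $\delta$, contrary to regularity.

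Take $O'\subset O$ from lemma 2. A hyperplane $\sum b_i=\text{const}$ through its centre has dimension at least $3$. Its intersection with $O'$ therefore contains a dyadic solenoid $\Sigma$. The set $Z:=\bigcup_{b\in\Sigma}X(b)$ is compact. Since all indices are active, a point $x\in X(b)$ determines the differences $b_i-b_j=h_i(x)-h_j(x)$. Hence there is a continuous surjection $\pi:Z\to\Sigma$ with $\pi^{-1}(b)=X(b)$.

Let $Z_0$ be a connected component of $Z$. By Fort's theorem there is $\bar b\in\Sigma\setminus\pi(Z_0)$. In a compact Hausdorff space, a component is the intersection of the open and closed sets containing it. So there is a set $Z_1\supset Z_0$, open and closed in $Z$, which misses $X(\bar b)$. Choose an open set $U\subset C$ with
$$Z\cap U=Z\cap\operatorname{cl}U=Z_1.$$
The set $\pi(Z_1)$ is nonempty and compact. By lemma 2 it is open in $\Sigma$, and it does not contain $\bar b$. This contradicts the connectedness of $\Sigma$. q.e.d.

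## 5. Weakly efficient points

In this section we assume:

- $Y$ is a real linear topological space;
- $P\subset Y$ is a closed convex cone, $P\ne Y$, and $e\in\operatorname{int}P$;
- $T$ is a nonempty set;
- $F:C\to Y$ and $f(t,\cdot):C\to\mathbb R$ $(t\in T)$ are continuous.

We write $y^1\le_Py^2$ for $y^2-y^1\in P$, and $y^1<_Py^2$ for $y^2-y^1\in\operatorname{int}P$. We consider the problem
$$\text{w-eff}\ \{F(x),P\mid x\in C,\ f(t,x)\le0\quad\forall t\in T\}.\tag{3}$$
A feasible point $x^o$ solves (3) iff no feasible $x$ satisfies $F(x)<_PF(x^o)$.

The function $\tau(y):=\min\{r\mid y\le_Pre\}$ is continuous, sublinear and monotone. Moreover $\tau(y)\le r$ iff $y\le_Pre$, and $\tau(y)<r$ iff $y<_Pre$.

We call (3) *$k$-modal* iff, for every $y\in Y$, the functions $\tau(F(\cdot)-y)$ and $f(t,\cdot)$ $(t\in T)$ form a $k$-modal family. If $C$ and the constraints are convex and $F$ is $P$-convex, then (3) is $1$-modal. We call the data *$\alpha$-Hölder* iff each $f(t,\cdot)$ is $\alpha$-Hölder and $\tau(F(x)-F(z))\le L|x-z|^\alpha$ for some $L$ and all $x,z\in C$. For normed $Y$ the latter follows from the usual Hölder condition on $F$.

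We suppose that (3) is $k$-modal and that one of the following cases holds:

- the data are $\alpha$-Hölder, and $p:=k(N+1)-1$;
- $k=1$, $n\le2$, and $p:=n$.

Let $x^o$ be feasible, and set $T^o:=\{t\in T\mid f(t,x^o)=0\}$.

**Theorem 3.**

(i) $x^o$ solves (3) if and only if for every $\varepsilon>0$ there is $\mathcal T\subset T$ with $|\mathcal T|\le p$ such that the following system is inconsistent:
$$x\in C,\qquad f(t,x)\le0\quad\forall t\in\mathcal T,\qquad F(x)-F(x^o)\le_P-\varepsilon e.$$

(ii) Let $k=1$, let $T$ be compact, and let $f(\cdot,x)$ be upper semicontinuous for all $x\in C$. Assume that
$$\text{for each finite }\mathcal T\subset T^o\text{ some }x\in C\text{ satisfies }f(t,x)<0\quad\forall t\in\mathcal T.\tag{4}$$
Then $x^o$ solves (3) if and only if there is $\mathcal T^o\subset T^o$ with $|\mathcal T^o|\le p$ such that $x^o$ solves
$$\text{w-eff}\ \{F(x),P\mid x\in C,\ f(t,x)\le0\quad\forall t\in\mathcal T^o\}.$$

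*Proof.* Set $\Theta(x):=\tau(F(x)-F(x^o))$. If the data are $\alpha$-Hölder, then so is $\Theta$, by sublinearity of $\tau$. The point $x^o$ solves (3) iff $\Theta\ge0$ on the feasible set. Both conditions are therefore sufficient. For the converse let $x^o$ solve (3).

(i) The system $\Theta(x)\le-\varepsilon$, $f(t,x)\le0$ $(t\in T)$ is inconsistent. By theorem 1 or 2 it has an inconsistent subsystem of at most $p+1$ inequalities. The inequality for $\Theta$ must be among them, since $x^o$ satisfies all the others.

(ii) For $\varepsilon>0$ consider the set of all $(t_1,\dots,t_p)\in T^p$ such that $\max_if(t_i,x)\ge0$ whenever $\Theta(x)\le-\varepsilon$. These sets are closed, they are nonempty by (i), and they decrease as $\varepsilon\downarrow0$. For a common element $(t_1,\dots,t_p)$ the system
$$x\in C,\qquad f(t_i,x)<0\quad(i=1,\dots,p),\qquad\Theta(x)<0\tag{5}$$
is inconsistent. Let $\mathcal T^o:=\{t_1,\dots,t_p\}\cap T^o$. Then
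$$x\in C,\qquad f(t,x)<0\quad\forall t\in\mathcal T^o,\qquad\Theta(x)<0\tag{6}$$
is inconsistent too. For otherwise, by lemma 1, it has solutions arbitrarily close to $x^o$, and those close enough solve (5).

Finally suppose that $f(t,x)\le0$ for all $t\in\mathcal T^o$ and $\Theta(x)<0$. By (4) and lemma 1, $x$ is a limit of points which satisfy these constraints strictly. This yields a solution of (6), a contradiction. q.e.d.

For $k=1$ and $\alpha>1-1/n$ we have $p=n$. Part (ii) then gives the same number of constraints as theorem 3 of [11], under the same constraint qualification. Part (i), like theorem 5 of [11], needs neither a qualification nor a topology on $T$. Linear multipliers need not exist, as the regular problem $\min\{x\mid x\in[-1,1],\ -x^3\le0\}$ shows.

**Remark.** Strong regularity at $x^o$ alone gives no bound. Let $C$ be the unit disc, let $a_0,\dots,a_{q-1}$ be equally spaced unit vectors with $q\ge4$, and let $\pi/q<\theta<2\pi/q$. Set $h_i(x):=\langle a_i,x\rangle-|x|\cos\theta$. At each $x\ne0$ some $h_i$ is positive, so $x^o=0$ minimizes $h_0$ subject to $h_1,\dots,h_{q-1}\le0$. Strong regularity at $x^o$ in the sense of [11] holds vacuously. Since $h_j(a_i)<0$ for $j\ne i$, condition (4) holds, and yet no constraint can be omitted.

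## 6. Sharpness of the bounds

In this section we assume:

- $m\ge n\ge3$, and $\beta:=(m-1)/(n-1)$;
- $c$ denotes various positive constants depending only on $m$ and $n$.

Open mappings can raise the dimension [13], [17]. We need such a mapping with a prescribed Hölder exponent, and we shall obtain it from an inverse limit of graphs.

All graphs are finite and simple. A mapping $E$ of a graph into $\mathbb R^n$ will be called *$r$-thick* iff the graph can be subdivided into *segments* such that $E$ is affine on each of them, and segments without a common endpoint have images at distance at least $r$. The following lemma is a local form of the embedding theorem of Kolmogorov and Barzdin [14]. The perturbation on two scales is adapted from Gromov and Guth [10].

**Lemma 4.** Let $G$ be a graph with degrees at most $D$, where $D\ge3$. Let $\varphi:G\to\{x\in\mathbb R^n\mid|x|\le2\}$ be affine on each edge. Let $0<\rho\le1$, and suppose that every ball of radius $\rho$ meets the images of at most $M$ edges, $M\ge1$. Then there is $E:G\to\mathbb R^n$ with $|E-\varphi|\le\rho$ such that every edge has an image of diameter at least $\rho/8$, and $E$ is $r$-thick for
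$$r=\rho\,M^{-1/(n-1)}\,(D\log(3M/\rho))^{-c}.$$

*Proof.* Cut each edge into the least number $\ge2$ of equal *pieces* whose images have length at most $\rho$. A ball of radius $2\rho$ meets the images of at most $cM$ pieces.

Give each endpoint $u$ of a piece the centre $\varphi(u)$. On each edge, move the centre of one interior cut point by $\rho/2$, directly away from the image of one end of the edge. Now place all endpoints independently and uniformly in the balls of radius $\rho/8$ about their centres, and extend affinely.

Let $x\in\mathbb R^n$ and $0<\sigma\le\rho/16$. A piece now has length at most $3\rho$. If it comes within $11\sigma$ of $x$, then one of at most $c\rho/\sigma$ equally spaced points on it lies within $12\sigma$ of $x$. Each of these points is a fixed convex combination of two independent endpoints, so it has density at most $c\rho^{-n}$. The event thus has probability at most $c(\sigma/\rho)^{n-1}$, and it is impossible for all but $cM$ pieces. Choose $\sigma=\rho M^{-1/(n-1)}/c$ such that these probabilities sum to at most $1/2$.

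Pairwise disjoint pieces of $G$ are placed independently. Hence the probability that some $s$ pairwise disjoint pieces all come within $11\sigma$ of $x$ is at most $2^{-s}$. Let $x$ run through a $\sigma$-net of the ball $|x|\le3$ having at most $(c/\sigma)^n$ points. For a suitable $s\le c\log(3M/\rho)$ there is a placement in which this occurs at no point of the net. Fix such a placement. Then at most $2sD$ pieces come within $11\sigma$ of any point of the net.

Cut each piece into the least number of equal segments of length at most $\sigma$. Within $10\sigma$ of any resulting vertex there are at most $csD$ vertices. Move the vertices one after another, each by at most $\sigma$. Keep each at distance at least $\eta\sigma$ from the affine hull of any three or fewer vertices which have already been moved and were originally within $10\sigma$ of it. Since $n\ge3$, each such hull excludes at most a fraction $c\eta$ of the available ball. Hence $\eta=(sD)^{-3}/c$ is possible. This defines $E$.

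Suppose that two segments without a common endpoint have distance $d<\sigma$. Their four endpoints were originally within $10\sigma$ of each other. They now span a tetrahedron whose three-dimensional volume $V$ satisfies
$$(\eta\sigma)^3\le6V\le(3\sigma)^2d.$$
So $E$ is $\eta^3\sigma/9$-thick, which gives the stated $r$. Finally $|E-\varphi|\le\rho/2+\rho/8+\sigma\le\rho$, and every edge has diameter at least $\rho/2-2(\rho/8+\sigma)\ge\rho/8$. q.e.d.

**Lemma 5.** There are a compact set $C_0\subset\mathbb R^n$ and an open surjection $\pi:C_0\to[0,1]^m$ which is $\alpha$-Hölder for every $\alpha<1/\beta$.

*Proof.* Set
$$\kappa:=16m+2,\qquad\mu_j:=\kappa^{j^2},\qquad\delta_0:=\tfrac12,\qquad\delta_j:=\delta_{j-1}/\mu_j,\qquad r_j:=r_{j-1}/(\Lambda^j\mu_j^\beta).$$
The numbers $r_0\le1$ and $\Lambda\ge3$ are chosen below. The *$j$-cells* are the closed cubes of the grid of mesh $\delta_j$ in $[0,1]^m$. Two $j$-cells are *adjacent* iff they share a facet.

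In the graphs below every edge has length $8$, and $d$ is the path distance. The points at integer distance from the vertices are called *nodes*. They divide each edge into eight *steps*. We construct graphs $G_j$ and mappings $E_j:G_j\to\mathbb R^n$ with the following properties.

(a) Each vertex $v$ is labelled by a $j$-cell $\lambda(v)$. The labels of its neighbours are precisely the cells adjacent to $\lambda(v)$, possibly repeated. The degrees are at most $D_j:=(10m)^{j+1}$.

(b) $E_j$ is $r_j$-thick, and the image of each step has diameter at least $3\mu_{j+1}r_j$.

(c) There is a $\frac12$-Lipschitz mapping $q_j:G_{j+1}\to G_j$ with $|E_{j+1}-E_j\circ q_j|\le r_j/10$.

Let $G_0$ be the adjacency graph of the $0$-cells, and let $E_0$ be a polygonal embedding into the unit ball. Choose $r_0$ so small that (b) holds. Now let $G_j$ and $E_j$ be given, and write $\mu:=\mu_{j+1}$.

*The graph $G_{j+1}$.* Measure distances between $(j+1)$-cells by the maximum norm of the difference of their centres, in units of $\delta_{j+1}$. For this purpose extend the grid to $\mathbb R^m$. For a $(j+1)$-cell $w$ and a $j$-cell $a$, let $s(w,a)\ge1$ be the distance from $w$ to the nearest $(j+1)$-cell on the other side of the boundary of $a$. Set
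$$R(w,a):=\begin{cases}\max\{0,\ \kappa-s(w,a)\}&\text{if }w\subset a,\\ \kappa-2s(w,a)&\text{otherwise.}\end{cases}$$
This number changes by at most $2$ when $w$ is replaced by an adjacent cell.

The vertices of $G_{j+1}$ are the pairs $(u,w)$, with $u$ a node of $G_j$ and $w$ a $(j+1)$-cell, such that
$$d(u,v)\le R(w,\lambda(v))\quad\text{for some vertex }v\text{ of }G_j.\tag{7}$$
The label of $(u,w)$ is $w$. We join $(u,w)$ and $(u',w')$ iff $w,w'$ are adjacent and $d(u,u')\le2$. The degrees are then at most $2m\cdot3D_j\le D_{j+1}$.

To verify (a), let (7) hold and let $w'$ be adjacent to $w$. If $R(w',\lambda(v))\ge0$, we obtain a neighbour $(u',w')$ by moving $u$ at most two steps towards $v$.

Otherwise, since $\kappa$ is even, $R(w',\lambda(v))=-2$ and $R(w,\lambda(v))=0$. Thus $u=v$ and $s(w',\lambda(v))=8m+2\le\mu$. The $j$-cell $a'$ containing $w'$ therefore touches $\lambda(v)$. By (a) for $G_j$ there is a vertex $v'$ with label $a'$ and $d(v,v')\le8m$. Since $s(w',a')\le8m+2$, we have $R(w',a')\ge8m$. Hence $(u,w')$ is the required neighbour.

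*The mapping $q_j$.* If $v$ is a vertex of $G_j$ and $w\subset\lambda(v)$, then $(v,w)$ is a vertex of $G_{j+1}$. We call such vertices *central*. For every other vertex, the cell $w$ in (7) lies within $\kappa$ cells of the boundary of $\lambda(v)$. For given $v$ there are at most $c\mu^{m-1}$ such cells.

For each vertex $v$ choose a step starting at $v$. For $i=1,\dots,\mu$ let $\xi_i(v)$ be the first point of this step whose image has distance $ir_j$ from $E_j(v)$. These points exist by (b). They occur in their natural order, and their images are at least $r_j$ apart.

Slice $\lambda(v)$ into $\mu$ layers of cells according to the first coordinate. A central vertex $(v,w)$, with $w$ in the $i$-th layer, is sent by $q_j$ to $\xi_i(v)$. Every other vertex $(u,w)$ is sent to $u$. Neighbours then have images at distance at most $4$. Mapping each edge at constant speed onto a shortest path makes $q_j$ $\frac12$-Lipschitz.

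*The mapping $E_{j+1}$.* Set $\varphi:=E_j\circ q_j$ and $\rho:=r_j/10$. By (c) for the preceding indices, $|\varphi|\le2$. Subdivide $G_{j+1}$ at its nodes. Where $q_j$ is not constant, subdivide also at the preimages of the endpoints of the segments of $E_j$. Then $\varphi$ is affine on each edge of the subdivision.

A ball of radius $\rho$ meets the images of at most $D_j$ segments of $E_j$, since any two of these have a common endpoint. On each of them the preimage of the ball is an interval $J$. We count the edges of $G_{j+1}$ whose image under $q_j$ meets $J$.

- Suppose that the edge has a non-central end $(u,w)$. Then $u$ and the vertex $v$ in (7) lie within distance $c$ of $J$. There are at most $D_{j+1}^{\,c}\,\mu^{m-1}$ such edges.
- Suppose that both ends are central. Then they belong to the same $v$, and the edge is mapped into an arc between consecutive points $\xi_i(v)$. At most two vertices $v$ are possible. For each of them $J$ contains at most one $\xi_i(v)$, and so it meets at most two such arcs. There are at most $c\mu^{m-1}$ such edges.

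Each of these edges contributes at most ten edges of the subdivision whose image meets $J$. So lemma 4 applies with $M=c^{j+1}\mu^{m-1}$, and it yields a mapping $E_{j+1}$ satisfying (c).

Since $\log(3M/\rho)\le c(j+1)^3\log\Lambda$, this mapping has thickness at least
$$r_j\,\mu^{-\beta}(c\log\Lambda)^{-c(j+1)}.$$
Its steps have diameter at least $r_j/80$. Moreover $\mu_{j+2}=\kappa^{2j+3}\mu$ and $\beta\ge1$. Hence (b) holds for $j+1$ if $\Lambda\ge(c\log\Lambda)^c$ and $\Lambda\ge240\kappa^3$. We fix such a $\Lambda$, which is independent of $j$.

*Passage to the limit.* Let $\gamma_j:G_j\to[0,1]^m$ send each vertex to the centre of its label and be affine on edges. From (7) we have $|\gamma_{j+1}-\gamma_j\circ q_j|\le c\delta_j$. On the compact space
$$Z:=\Big\{(z_j)\in\prod_jG_j\ \Big|\ q_j(z_{j+1})=z_j\quad\forall j\Big\}$$
we therefore obtain continuous mappings $\gamma(z):=\lim\gamma_j(z_j)$ and $E(z):=\lim E_j(z_j)$, with
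$$|\gamma(z)-\gamma_j(z_j)|\le c\delta_j,\qquad|E(z)-E_j(z_j)|\le r_j/5.$$
If $|E(z)-E(z')|<r_j/2$, then (b) gives $d(z_j,z'_j)\le16$, and so $|\gamma(z)-\gamma(z')|\le c\delta_j$. Hence $\gamma=\pi\circ E$ for a mapping $\pi$ on $C_0:=E(Z)$, and $|x-x'|<r_j/2$ implies $|\pi(x)-\pi(x')|\le c\delta_j$. Furthermore
$$\log(1/\delta_j)=\tfrac13j^3\log\kappa+O(j^2),\qquad\log(1/r_{j+1})=\tfrac13\beta j^3\log\kappa+O(j^2).$$
For $\alpha<1/\beta$ it follows that $\delta_j=O(r_{j+1}^\alpha)$. Thus $\pi$ is $\alpha$-Hölder.

*Openness and surjectivity.* It suffices to prove both for $\gamma$, since $\pi(U)=\gamma(E^{-1}(U))$. Let $y\in[0,1]^m$, and choose nested $i$-cells $a_i\ni y$. Given a vertex $v_l$ of $G_l$ with label $a_l$, set $v_{i+1}:=(v_i,a_{i+1})$ for $i\ge l$. Then $d(q_i(v_{i+1}),v_i)\le1$. By (c), the images of the $v_i$ in each $G_j$ converge. Their limits form a point $z'\in Z$ with $d(z'_i,v_i)\le2$ for $i\ge l$. Hence $\gamma(z')=y$. Taking $l=0$ proves surjectivity.

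Now let $z\in Z$ and $|y-\gamma(z)|\le\delta_l$. By (a) we can choose $v_l$ within distance $c$ of $z_l$. Then $d(z'_j,z_j)\le c\,2^{j-l}$ for $j\le l$. For $l$ large enough, $z'$ therefore lies in any prescribed neighbourhood of $z$. So $\gamma$ is open. q.e.d.

**Theorem 4.** Let $m\ge n\ge3$, $k\ge1$ and $0<\alpha<(n-1)/(m-1)$. Then on a cube $C\subset\mathbb R^n$ there exist:

(i) a $k$-modal family of $k(m+1)$ $\alpha$-Hölder functions for which (2), with right-hand side $0$, is inconsistent while every proper subsystem is consistent;

(ii) a $k$-modal problem (3) with $Y=\mathbb R$, $\alpha$-Hölder data, a strictly feasible point and $k(m+1)-1$ constraints, whose optimal value decreases when any constraint is omitted.

*Proof.* On $[0,1]^m$ set $\ell_i(y):=y_i$ $(i=1,\dots,m)$ and $\ell_0(y):=1-\sum y_i$. Let $B$ be a union of $k$ disjoint translates $C_1,\dots,C_k$ of the set in lemma 5, each with its mapping $\pi$. Let $C$ be a closed cube containing $B$.

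For $l=1,\dots,k$ and $i=0,\dots,m$ define $u_{l,i}:=\ell_i\circ\pi$ on $C_l$, and $u_{l,i}:=0$ on $B\setminus C_l$. These functions have a common $\alpha$-Hölder constant $L>0$ on $B$. The functions
$$h_{l,i}(x):=\min_{z\in B}\big(u_{l,i}(z)+L|x-z|^\alpha\big)+2L\operatorname{dist}(x,B)^\alpha$$
are $\alpha$-Hölder extensions of them to $C$.

Let $\Delta:=\operatorname{dist}(x,B)>0$. Let $x'$ arise by moving $x$ a distance $s\in(0,\Delta]$ towards a nearest point of $B$. Then $\operatorname{dist}(x',B)=\Delta-s$. By concavity,
$$|x'-z|^\alpha-|x-z|^\alpha\le\Delta^\alpha-(\Delta-s)^\alpha\quad\forall z\in B.$$
Consequently
$$h_{l,i}(x')\le h_{l,i}(x)-L\big(\Delta^\alpha-(\Delta-s)^\alpha\big)<h_{l,i}(x)\quad\forall l,i.\tag{8}$$
So every local minimum point of a function $g_b$ lies in some $C_l$. On $C_l$ we have $g_b=\psi\circ\pi$ with $\psi$ convex. Since $\pi$ is open, the local minimum value equals $\min\psi$. Hence the family is $k$-modal.

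(i) On $C_l$ we have $\sum_ih_{l,i}=1$. By (8) the functions are therefore nowhere all nonpositive. On the other hand, for each $(l,i)$ there is a point of $C_l$ at which all functions except $h_{l,i}$ vanish.

(ii) Minimize $h_{1,0}$ subject to $h_{l,i}\le1/(2m)$ for all $(l,i)\ne(1,0)$. By (8) it suffices to consider points of $B$. Since $(m+1)/(2m)<1$, the feasible ones lie in $C_1$, and the optimal value is $1/2$. The points used in (i) show that there is a strictly feasible point, and that the value $0$ is attained once any constraint is omitted. q.e.d.

Let $n\ge3$. If $(n-1)/\alpha$ is not an integer, we may take $m=N$ in theorem 4, so the bounds of theorems 1 and 3 are attained. Taking $m=n+1$ shows that the bound $k(n+1)$ fails for every $\alpha<1-1/n$. Letting $m\to\infty$ shows that continuous regular families on a three-dimensional cube admit no bound at all. Thus theorem 2 does not extend beyond the plane.

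For $\alpha=1$ the bound $k(n+1)$ is attained by affine functions on $k$ disjoint cubes. If $n\ge3$, $\alpha<1$ and $(n-1)/\alpha$ is an integer, our results place the best constant in theorem 1 between $kN$ and $k(N+1)$. We have not determined it for these exponents.
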